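# The Cost of Stationary Policies in Finite-Horizon Constrained Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the loss incurred by solving a finite-horizon control problem with a stationary policy, which sees the current state but has neither a clock nor a memory. The system is linear with an invertible state matrix, $m$ inputs, a Gaussian initial state and Gaussian noise of size $\sigma$. For the linear quadratic regulator on any controllable underactuated system, we show that the loss is $(K+o(1))(\sigma\sqrt{\ln(1/\sigma)})^{\gamma}$ as $\sigma\to0$, and we give a formula for $K$. The exponent is $\gamma=2m/(m+2)$ without input constraints and $\gamma=m/(m+1)$ with box constraints. The lower bound holds for all randomized stationary policies. It is attained by a deterministic policy that writes the time into the fine structure of the state. We then allow non-Markovian objectives and expected-cost constraints, and show that with bounded inputs the loss is $O(\sigma^{1/2}\ln^{1/4}(1/\sigma))$. The exponent $1/2$ cannot be improved for any of these systems.**

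## I. Introduction

We consider the following question about finite-horizon optimal control: if a controller must apply the same feedback law at every step, how far from optimal does it have to be? Optimal feedback over a finite horizon depends on the time. When the objective is a function of the whole trajectory, it also depends on the past. Policy search methods nevertheless tend to train one network that maps the current state to an input.

The constrained cross-entropy method of Wen and Topcu [1] is a case in point. They train time-invariant networks on a finite-horizon linear quadratic regulator (LQR) with box constraints on the input, and caution that time-invariance may put the optimum out of reach. They also train stationary deterministic policies for non-Markovian objectives and constraints. The loss due to this restriction is not quantified in [1]. It matters because no improvement of the optimizer or enlargement of the network can remove it.

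With one initial state and no noise, the state reveals the time unless the optimal trajectory meets itself. If the initial state has full support, every state might be the first one. Linear policies then suffer a loss that does not vanish with the noise. A nonlinear policy can do better. It can steer the next state onto a sparse set, where the initial state is unlikely to lie, and later recognize that set. A sparser set takes more effort to reach, while a denser one is hit by the initial state more often. We show that this trade-off determines the loss of the best stationary policy.

The paper makes three contributions. First, we prove a lower bound on the LQR loss of every stationary policy. Second, we construct a policy that attains this bound, including its leading constant, unless the range of the input matrix is invariant under the dynamics. The resulting formula shows that input saturation changes the exponent of the loss. Third, we find the worst-case exponent for general trajectory-based objectives and constraints.

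## II. Related Work

The effect of hiding the time from a learning agent was examined experimentally by Pardo et al. [2]. For finite models, Mundhenk et al. [3] studied the complexity of optimizing over stationary policies, and Gan and Mandal [4] showed that such policies can be suboptimal under subprocess constraints. Feinberg and Piunovskiy [5] proved that stationary deterministic policies suffice in atomless discounted and uniformly absorbing models. Applying their theorem to a finite horizon requires adding the time to the state. In the LQR literature, Kleinman, Fortmann and Athans [6] optimized piecewise-constant linear gains, and Lamperski and Cowan [7] treated controllers with a noisy clock.

Signaling through control actions is an old idea. Bismut [8] and Sandell and Athans [9] hid information in arbitrarily small changes of the input, and Peshkin, Meuleau and Kaelbling [10] let reactive agents keep memory in their environment. In Witsenhausen's problem [11], quantizing the state beats linear control by an unbounded factor [12], and nonlinear laws also help in multistage memoryless control [13].

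The closest work in technique is that of Grover, Park and Sahai [14]. They compared lattice strategies for Witsenhausen's problem with a sphere-packing bound and determined its optimal cost within a constant factor. We borrow their picture of lattice points surrounded by noise balls. In their problem the two stages use different laws and the second observation is noisy. Here the observation is perfect and all stages share one law.

Our constant involves a quantization coefficient, and our localization argument follows high-resolution quantization theory [15], [16]. We are not aware of an earlier rate, or of an asymptotically exact formula, for the loss of the best stationary policy in the finite-horizon LQR.

## III. Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set, and $\#S$ for cardinality. Limits are taken as $\sigma\to0$. Positive constants $C,c$ and those implicit in $O(\cdot)$ depend neither on $\sigma$ nor on the policy. The system is

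$$x_{t+1}=Ax_t+Bu_t+\sigma w_t,\qquad u_t\in U,\quad t=0,\dots,N-1. \tag{1}$$

**Assumption 1.** *The horizon satisfies $N\ge2$, the matrix $A\in\mathbb R^{n\times n}$ is invertible, and $B\in\mathbb R^{n\times m}$ has rank $m$. The state $x_0$ has a nondegenerate Gaussian density $p_0$. The $w_t$ are standard Gaussian vectors, independent of each other and of $x_0$. Either $U=\mathbb R^m$ (the free case), or $U$ is a compact box with nonempty interior (the box case).*

This assumption holds throughout. Let $B^+=(B^\top B)^{-1}B^\top$ and $x^\perp=x-BB^+x$. A *fiber* is a translate of the range of $B$. The input can move the next state only along a fiber.

A policy in $\Pi$ chooses $u_t$ as a Borel function of $x_0,\dots,x_t$ and a private random seed. A *stationary* policy draws $u_t$ from one kernel $\pi(\cdot\mid x_t)$, with fresh randomness at each step. We write $\Pi_S$ for the stationary policies and $\Pi_{SD}$ for the deterministic ones among them. For a function $J$ of the trajectory $\tau=(x_0,u_0,\dots,u_{N-1},x_N)$, let $G_J(\pi)=\mathbb E_\pi J(\tau)$. All objectives are minimized.

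Until Section IV-E, the objective is the LQR cost of [1],

$$J(\tau)=\sum_{t=0}^{N-1}\big(x_{t+1}^\top Qx_{t+1}+u_t^\top Ru_t\big),\qquad Q\succeq0,\ R\succ0. \tag{2}$$

The noise-free value functions are given by $V_N=0$, $W_t(z)=z^\top Qz+V_{t+1}(z)$ and

$$V_t(x)=\min_{u\in U}\big[u^\top Ru+W_t(Ax+Bu)\big]. \tag{3}$$

Let $\kappa_t(x)$ be the minimizer and $F_t(x)=Ax+B\kappa_t(x)$. The map $\kappa_t$ is piecewise affine with finitely many polyhedral pieces [17]. Let $a_t(x,u)\ge0$ be the bracket in (3) minus $V_t(x)$, and let $\mu_t(x)=\nabla_ua_t(x,\kappa_t(x))$.

**Lemma 1.** *Each $V_t$ is convex with a Lipschitz gradient, $\kappa_t$ is Lipschitz, and $F_t$ is a bijection of $\mathbb R^n$ with a Lipschitz inverse. If $\kappa_t(x)+v\in U$, then $\mu_t(x)^\top v\ge0$ and*

$$c|v|^2\le a_t(x,\kappa_t(x)+v)-\mu_t(x)^\top v\le C|v|^2. \tag{4}$$

*Proof.* Suppose that $V_{t+1}$ is convex with a Lipschitz gradient. Then the bracket in (3) is jointly convex, is strongly convex in $u$, and has a Lipschitz gradient. Hence $V_t$ is convex, and $\kappa_t$ and $\nabla V_t=A^\top\nabla W_t\circ F_t$ are Lipschitz. Backward induction gives these properties for all $t$. The optimality condition and Taylor's formula give the last claim.

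Let $\psi(z)$ minimize $u^\top Ru+u^\top B^\top\nabla W_t(z)$ over $U$. This map is Lipschitz. The optimality condition says that $u=\kappa_t(x)$ exactly when $u=\psi(Ax+Bu)$. Therefore $F_t^{-1}(z)=A^{-1}(z-B\psi(z))$. □

## IV. The Cost of Stationarity

In this section we define the loss and reduce it to a sum of one-step losses. We then construct a stationary policy, prove that it is asymptotically optimal, and turn to general objectives.

### A. Problem Formulation

**Problem 1.** *Determine the behavior as $\sigma\to0$ of*

$$\Delta_S(\sigma)=\inf_{\Pi_S}G_J-\inf_\Pi G_J,\qquad \Delta_{SD}(\sigma)=\inf_{\Pi_{SD}}G_J-\inf_\Pi G_J.$$

**Remark 1.** In the box case, $\Delta_{SD}(\sigma)$ is also the infimal loss over ReLU networks of arbitrary size with outputs clipped to $U$. Every policy in $\Pi_{SD}$ is an almost-everywhere limit of continuous maps, and hence of such networks. For fixed $\sigma>0$ the densities of the state trajectories then converge almost everywhere under a common Gaussian bound, so the costs converge.

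### B. Surrogate Objective

Define the *regret* of a policy by $\mathcal R(\pi)=\mathbb E_\pi\sum_{t=0}^{N-1}a_t(x_t,u_t)$.

**Lemma 2.** *We have $\Delta_S=\inf_{\Pi_S}\mathcal R+O(\sigma^2)$ and $\Delta_{SD}=\inf_{\Pi_{SD}}\mathcal R+O(\sigma^2)$.*

*Proof.* If some input has an infinite second moment, then $G_J$ and $\mathcal R$ are both infinite. Otherwise put $z_t=Ax_t+Bu_t$. Telescoping gives

$$J=V_0(x_0)+\sum_ta_t(x_t,u_t)+\sum_t\big(W_t(z_t+\sigma w_t)-W_t(z_t)\big).$$

The last sum has expectation in $[0,C\sigma^2]$ by Lemma 1. Finally, the time-varying policy $u_t=\kappa_t(x_t)$ has zero regret. □

**Remark 2.** Unless all the $\kappa_t$ coincide, stationary deterministic policies with a common Lipschitz bound have regret bounded away from zero as $\sigma\to0$. Indeed, if their regret tended to zero, (4) at time $0$ would force them to converge locally uniformly to $\kappa_0$. The limiting states have full support, so Fatou's lemma would give $\kappa_t=\kappa_0$ for every $t$.

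Two costs will determine the minimal regret.

*a) The cost of misreading the time.* For $y\in\mathbb R^n$, put $y_0=y$ and $y_{t+1}=F_{t+1}(y_t)$, and define

$$\ell(y)=\sum_{t=0}^{N-2}a_t\big(y_t,\kappa_{t+1}(y_t)\big). \tag{5}$$

This is the noise-free regret of a controller that starts at $y$ with its clock one step ahead and acts optimally at the last step. It is continuous and grows at most quadratically.

*b) The cost of marking the state.* Let $p_1$ be the density of $F_0(x_0)$. It has Gaussian decay, and is positive and continuous outside finitely many hyperplanes. Put $\mu=\mu_0\circ F_0^{-1}$, with coordinates $\mu^i$. We define a degree $r$, a distortion $\varrho$ and a weight $\omega$ as follows.

- In the free case, $a_0(x,\kappa_0(x)+v)=v^\top\Lambda v$ with $\Lambda=R+\frac12B^\top\nabla^2W_0B$. Set $r=2$, $\varrho(v)=|v|^2$ and $\omega=(\det\Lambda)^{1/m}$.
- In the box case, set $r=1$ and $\omega(y)=\prod_i|\mu^i(y)|^{1/m}$. Set $\varrho(v)=\sum_iv_i$ if $v\ge0$ coordinatewise, and $\varrho(v)=\infty$ otherwise.

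In both cases (4) gives

$$a_t(x,\kappa_t(x)+v)\le C(1+|x|)|v|^r\qquad(|v|\le1). \tag{6}$$

The *quantization coefficient* is

$$q=\inf_S\ (\#S)^{r/m}\int_{[0,1]^m}\min_{z\in S}\varrho(z-v)\,dv, \tag{7}$$

where $S$ ranges over nonempty finite subsets of $[0,1]^m$. It is finite. It is positive because the integrand is at most $\alpha$ only on a set of measure at most $C\alpha^{m/r}\#S$. For $r=2$ it is Zador's constant [15], [16]. For $m=1$, equal spacing is optimal and gives $q=1/12$ in the free case and $q=1/2$ in the box case.

Let $\beta=|\{v:|Bv|\le1\}|$, $\theta=m/(m+r)$ and $\gamma=mr/(m+r)$. We use the scales

$$s=\sigma\sqrt{2\gamma\ln(1/\sigma)},\qquad\delta=s^\theta,\qquad g=s^\gamma=\delta^r=(s/\delta)^m,\qquad\eta=\frac1{\ln(1/\sigma)}.$$

Note that $\sigma^2=o(g)$, and that $\delta$ and $s/\delta$ tend to zero faster than any power of $\eta$. Finally, define

$$\begin{aligned}k(y)&=\inf_{\lambda>0}\big[q\,\omega(y)p_1(y)\lambda^{-r/m}+\beta\,\ell(y)p_0(y)\lambda\big]\\&=\Big(\frac{q\,\omega(y)p_1(y)}{\theta}\Big)^{\theta}\Big(\frac{\beta\,\ell(y)p_0(y)}{1-\theta}\Big)^{1-\theta},\end{aligned} \tag{8}$$

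and $\mathcal K=\int k(y)\,dy<\infty$. One should think of $\lambda\delta^{-m}$ as the density of marks on a fiber, each of radius $s$. The two terms in (8) are then the costs b) and a), divided by $g$.

### C. A Stationary Policy That Keeps Time

Assume here that $\operatorname{rank}[B\ \ AB]>m$. Then there is a vector $h$ with $h^\top B=0$ and $b^\top:=h^\top AB\ne0$. The matrix

$$L=B^++|b|^{-2}\,b\,h^\top A(I-BB^+)$$

satisfies $LB=I$ and $b^\top L=h^\top A$. Consequently

$$h^\top x_{t+1}=b^\top Lx_t+\sigma h^\top w_t, \tag{9}$$

whatever the input. A mark written in $Lx_t$ thus leaves a trace in $h^\top x_{t+1}$, and this will make all marks after the first one negligible.

The first mark, however, occupies the least volume when it is orthogonal to the fibers, and the level sets of $L$ need not be. We reconcile the two requirements with a staircase. Put $\delta_1=\eta^{m+3}\delta$ and $\delta_2=\eta\delta$. Let $[x^\perp]$ be $x^\perp$ rounded to a cubic grid of mesh $\delta_1$ in the orthogonal complement of the range of $B$, and set $\tilde L(x)=B^+x+L[x^\perp]$. Then

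$$\tilde L(x+Bv)=\tilde L(x)+v,\qquad \tilde L(x)=Lx+O(\delta_1). \tag{10}$$

A *pattern* is a set $P=T(S+\mathbb Z^m)$ with $T$ invertible, $S$ finite and $b^\top T$ a rational vector. We call $\#S/|\det T|$ its density. The set $b^\top P$ is a finite union of arithmetic progressions. The next lemma supplies the first input.

**Lemma 3.** *For every $\varepsilon>0$ there are finitely many disjoint cubes $D_1,D_2,\dots$, with complement $D_0$, and patterns $P_j$ of densities $\lambda_j$, all independent of $\sigma$, with the following property. For small $\sigma$ there is a Borel map $\tilde\kappa:\mathbb R^n\to U$ such that $\tilde\kappa=\kappa_0+O(\delta)$,*

$$\tilde L(Ax+B\tilde\kappa(x))\in\delta P_j\quad\text{whenever }F_0(x)\in D_j,$$

*and*

$$\limsup\frac{\mathbb E\,a_0(x_0,\tilde\kappa(x_0))}g+\beta\sum_{j\ge0}\lambda_j\int_{D_j}\ell p_0\le\mathcal K+\varepsilon. \tag{11}$$

*Proof.* Let $D_0$ be the complement of a large cube $D$. Fix $P_0=T_0\mathbb Z^m$ with $T_0$ diagonal and $b^\top T_0$ rational. By (10), an admissible change of the input of size $O(\delta)$ reaches $\delta P_0$. By (6), the contribution of $D_0$ to (11) is at most $C\int_{D_0}((1+|y|)p_1+\ell p_0)$, which is small when $D$ is large.

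Split $D$ into small cubes $D_j$, and fix $\varepsilon'>0$. Choose $S$ within $\varepsilon'$ of the infimum in (7), and let $z(v)\in S$ minimize $\varrho(z-v)$. The function $\varphi(v)=\varrho(z(v)-v)$ is bounded on $[0,1]^m$, since in the box case $S$ must contain $(1,\dots,1)$.

In the free case put $\omega_j=\omega$ and $\hat T_j=\omega^{1/2}\Lambda^{-1/2}$. In the box case put

$$\bar\mu^i_j=\varepsilon'+\sup_{D_j}|\mu^i|,\qquad\omega_j=\prod_i(\bar\mu^i_j)^{1/m},\qquad\hat T_j=\omega_j\operatorname{diag}(\pm1/\bar\mu_j^i).$$

On a small cube, each coordinate of $\kappa_0\circ F_0^{-1}$ stays away from at least one end of its interval. We choose the sign that points to that end. In both cases $|\det\hat T_j|=1$.

Given $\lambda_j>0$, set $T_j=(\#S/\lambda_j)^{1/m}\hat T_j$ and $P_j=T_j(S+\mathbb Z^m)$. For $y=F_0(x)\in D_j$, let $v=v(y)$ be the fractional part of $(\delta T_j)^{-1}\tilde L(y)$, and put

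$$\tilde\kappa(x)=\kappa_0(x)+\delta T_j(z(v)-v).$$

This input reaches $\delta P_j$ and is admissible for small $\sigma$. By the definition of $\Lambda$ or by (4),

$$a_0(x,\tilde\kappa(x))\le g\big[\omega_j(\#S/\lambda_j)^{r/m}\varphi(v(y))+o(1)\big].$$

Translating $y$ by $\delta BT_jv'$ adds $v'$ to $v(y)$ modulo $\mathbb Z^m$. Averaging over $v'\in[0,1]^m$ and using the continuity of translation in $L^1$, we get $\int_{D_j}p_1(y)\varphi(v(y))\,dy\to\int_{D_j}p_1\cdot\int\varphi$. Hence $D_j$ contributes to (11) at most

$$(q+\varepsilon')\,\omega_j\lambda_j^{-r/m}\int_{D_j}p_1+\beta\lambda_j\int_{D_j}\ell p_0.$$

By (8) and bounded convergence, the sum of the infima of these expressions over the $\lambda_j$ tends to $\int_Dk$ as $\varepsilon'$ and the mesh tend to zero. Choose the $\lambda_j$ nearly optimally. Finally, multiply each $T_j$ on the right by a diagonal matrix close to $I$ so that $b^\top T_j$ is rational. This changes the bounds by an arbitrarily small amount. □

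Fix $\varepsilon$ and the objects of Lemma 3, and put $s'=(1+\varepsilon)s$. The mark for time $1$ is $E_1=\{x:\operatorname{dist}(x,\mathcal C_1)\le s'\}$, where

$$\mathcal C_1=\bigcup_j\{z:\operatorname{dist}(z,D_j)\le\sqrt\delta,\ \tilde L(z)\in\delta P_j\}.$$

For $2\le t\le N$, let $\mathcal L_t=T_0(\mathbb Z^m+(t/N,0,\dots,0)^\top)$. Let $\Gamma$ be the union of all the sets $b^\top P_j$ and $b^\top\mathcal L_t$, and define

$$\begin{aligned}Y&=\{x:\operatorname{dist}(h^\top x,\ \delta\Gamma\cup\delta_2\Gamma)\le\eta^{m+2}\delta\},\\E_t&=\{x\in Y\setminus E_1:\operatorname{dist}(Lx,\delta_2\mathcal L_t)\le\|L\|s'\}.\end{aligned}$$

The sets $E_1,\dots,E_N$ are disjoint for small $\sigma$.

**Algorithm 1** (stationary policy $\pi_\varepsilon$ at the state $x$)

1. If $x$ lies in none of $E_1,\dots,E_N$, return $\tilde\kappa(x)$.
2. If $x\in E_t$ with $t<N$, return an input $u\in U$ with $|u-\kappa_t(x)|\le C\delta_2$ for which $z=Ax+Bu$ satisfies $Lz\in\delta_2\mathcal L_{t+1}$ and $\operatorname{dist}(z,\mathcal C_1)>2s'$.
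3. If $x\in E_N$, return $\kappa_{N-1}(x)$.

Step 2 can always be carried out. Suppose that there are $\nu$ patterns $P_j$. For a large constant $C$, more than $2^n\nu$ inputs satisfy all the requirements but the last. Their points $z$ lie on one fiber, at mutual distances of order $\delta_2$. A point of $\mathcal C_1$ near this fiber comes from one of $\nu$ patterns and one of at most $2^n$ grid cubes. If one pattern and one grid cube excluded two candidates $z,z'$, then $B^+(z-z')$ would be within $O(s)$ of $\delta(P_j-P_j)$. This is impossible because $s\ll\delta_2\ll\delta$. Taking the first remaining candidate in a fixed enumeration of $\mathcal L_{t+1}$ gives a Borel policy.

### D. Asymptotic Analysis

The main result is the following.

**Theorem 1.** *In both the free case and the box case, $\Delta_S(\sigma)\ge(\mathcal K-o(1))g$ and $\Delta_{SD}(\sigma)=O(g)$. If $\operatorname{rank}[B\ \ AB]>m$, then both $\Delta_S(\sigma)$ and $\Delta_{SD}(\sigma)$ equal*

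$$(\mathcal K+o(1))\big(2\gamma\,\sigma^2\ln(1/\sigma)\big)^{\gamma/2}.$$

The rank condition holds whenever $(A,B)$ is controllable and $m<n$. In the free case $\mathcal K>0$ unless all the $\kappa_t$ coincide, because the maps $y\mapsto y_t$ in (5) are onto. In the box case $\mathcal K>0$ exactly when some $y$ has $\omega(y)\ell(y)>0$. We verify this for the system of [1] in Section V.

The lower bound has three ingredients. A state from which a policy does well at time $1$ costs about $\ell$ at time $0$. A set that is hit reliably in spite of the noise must almost fill balls of radius about $s$. The number of such balls is then balanced against the effort needed to reach them.

For the second ingredient we use the Gaussian shift inequality, a standard consequence of the Neyman–Pearson lemma. If $w$ is standard Gaussian, $E$ is Borel and $\Phi$ is the normal distribution function, then

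$$\Phi^{-1}\big(\Pr(y+\sigma w\in E)\big)\ge\Phi^{-1}\big(\Pr(z+\sigma w\in E)\big)-|y-z|/\sigma. \tag{12}$$

The next two lemmas give the other ingredients. For $\pi\in\Pi_S$ and $i\in\{0,1\}$, let $\mathcal R_i(y)$ be the expectation of $\sum_{t\ge i}a_t(x_t,u_t)$ when $\pi$ is started from $x_i=y$.

**Lemma 4.** *If $\mathcal R_1(y)\le\eta$, then $\mathcal R_0(y)\ge\ell(y)-C(1+|y|)\sqrt\eta$.*

*Proof.* Let $(x'_t,u'_t)$ be the process generated by $\pi$ from $x_0'=y$. By stationarity, this one process determines both quantities:

$$\mathcal R_1(y)=\mathbb E\sum_{t=0}^{N-2}a_{t+1}(x'_t,u'_t),\qquad\mathcal R_0(y)\ge\mathbb E\sum_{t=0}^{N-2}a_t(x'_t,u'_t).$$

By (4), $\mathbb E|u'_t-\kappa_{t+1}(x'_t)|^2\le C\eta$ for $t\le N-2$. The $\kappa_t$ are Lipschitz and $\sigma^2\le\eta$, so induction gives

$$\mathbb E|x'_t-y_t|^2+\mathbb E|u'_t-\kappa_{t+1}(y_t)|^2\le C\eta.$$

The claim follows because each $a_t$ has a Lipschitz gradient. □

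**Lemma 5.** *Fix a closed axis-parallel cube $I\subset\mathbb R^m$, a matrix $T$ with $|\det T|=1$, numbers $\alpha_1,\alpha_2>0$ and $\varepsilon\in(0,1)$. For a closed set $X\subset\mathbb R^m$, let*

$$e(v)=\min\Big\{g/\sqrt\eta,\ \inf_{z\in X}\varrho(z-v)\Big\}.$$

*Let $X'$ be the part of $X$ within distance $\sqrt\delta$ of $I$, and let $X^+$ consist of all $v$ with $|BT(v-z)|\le(1-\varepsilon)s$ for some $z\in X'$. Then, uniformly in $X$,*

$$\alpha_1\int_Ie+\alpha_2|X^+|\ge g|I|\Big[(1-\varepsilon)^m\inf_{\lambda>0}\big(q\alpha_1\lambda^{-r/m}+\beta\alpha_2\lambda\big)-o(1)\Big].$$

*Proof.* Let $S$ be a maximal subset of $X'$ whose points are more than $2s$ apart in the norm $|BT\cdot|$. Disjointness of the balls around them gives $|X^+|\ge(1-\varepsilon)^m\beta s^m\#S$.

We build a set $S'\subset I$ in three steps. First, translate $S$ by $Cs(1,\dots,1)$, so that every point of $X'$ is dominated coordinatewise by a translated point at distance $O(s)$. Second, project the translated points onto $I$. This does not increase $\varrho(z-v)$ for $v\in I$. Third, add the vertices of a subdivision of $I$ into cubes of side at most $(g/(m\sqrt\eta))^{1/r}$. This needs only $o(\delta^{-m})$ points.

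We claim that $\min_{z\in S'}\varrho(z-v)\le e(v)+o(g)$ on $I$. If $e(v)=g/\sqrt\eta$, a vertex of the subdivision suffices. Otherwise the infimum defining $e(v)$ is attained within distance $\delta/\sqrt\eta$ of $v$, and hence in $X'$. Passing to the dominating point adds $O(s(\delta/\sqrt\eta)^{r-1})=o(g)$.

Put $\lambda=\delta^m\#S'/|I|$. Rescaling (7) gives $\int_Ie\ge g|I|(q\lambda^{-r/m}-o(1))$. The first paragraph gives $|X^+|\ge(1-\varepsilon)^m\beta g|I|(\lambda-o(1))$. Adding these bounds with weights $\alpha_1,\alpha_2$ proves the lemma. □

We can now prove the main result.

*Proof of Theorem 1.* By Lemma 2 it suffices to estimate the regret.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and let $\pi\in\Pi_S$. All estimates below are uniform in $\pi$. Define

$$E=\{y:\mathcal R_1(y)\le\eta\},\qquad\phi(z)=\Pr(z+\sigma w\in E),\qquad\mathcal C=\{z:\phi(z)\ge1-g/\eta^2\}.$$

The set $\mathcal C$ is closed. Since $\Phi^{-1}(1-g/\eta^2)=(1+o(1))s/\sigma$, inequality (12) shows that, for small $\sigma$,

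$$\phi(y)\ge1-\varepsilon\quad\text{whenever }\operatorname{dist}(y,\mathcal C)\le(1-\varepsilon)s. \tag{13}$$

If $z\notin\mathcal C$, then $\mathbb E\,\mathcal R_1(z+\sigma w)\ge g/\eta$. Therefore $\mathcal R_0(x)\ge d(F_0(x))$, where the lower semicontinuous function $d$ is defined by

$$d(F_0(x))=\min\big\{g/\eta,\ \inf\{a_0(x,u):u\in U,\ Ax+Bu\in\mathcal C\}\big\}.$$

Because $d\le g/\eta=o(1)$, this bound can be combined with Lemma 4 without double counting. For any fixed bounded set $O$ and all $x$,

$$\mathcal R_0(x)\ge d(F_0(x))+(\ell(x)-o(1))\,\mathbf 1_{E\cap O}(x). \tag{14}$$

We next localize. Remove from $\{\omega\ell>0\}$ the finitely many hyperplanes on which $p_1$ may be discontinuous, and call the remaining open set $\Omega$. The function $k$ is continuous on $\Omega$ and vanishes almost everywhere outside it. For $\bar y\in\Omega$, let $T=\omega^{1/2}\Lambda^{-1/2}$ in the free case and $T=\omega(\bar y)\operatorname{diag}(1/\mu^i(\bar y))$ in the box case. Then $|\det T|=1$. If $F_0(x)$ is close to $\bar y$, then

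$$a_0(x,\kappa_0(x)+Tv)\ge(1-\varepsilon)\,\omega(\bar y)\varrho(v)\quad\text{whenever }\kappa_0(x)+Tv\in U. \tag{15}$$

This is immediate in the free case. In the box case, each coordinate of the displacement is admissible on its own, so Lemma 1 gives $\mu^i(F_0(x))(Tv)_i\ge0$. Hence $v\ge0$, and (15) follows from (4) and the continuity of $\mu$.

A *cell* centered at $\bar y$ is a set

$$\{\bar y+BTv+\zeta:\ v\in[-\rho,\rho]^m,\ B^\top\zeta=0,\ |\zeta|\le\rho\}.$$

We take $\rho$ so small that (15) holds on the cell, and that $p_1$ and $\ell p_0$ strictly exceed $1-\varepsilon$ times their values at $\bar y$ there. Cells centered in a compact subset of $\Omega$ have bounded eccentricity. Vitali's covering theorem therefore gives finitely many disjoint cells $O_j$, with centers $\bar y_j$, such that $\sum_jk(\bar y_j)|O_j|\ge\mathcal K-\varepsilon$. They do not depend on $\sigma$ or $\pi$.

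On each fiber through $O_j$, apply Lemma 5 with

$$I=[-\rho,\rho]^m,\quad X=\{v:\bar y_j+BTv+\zeta\in\mathcal C\},\quad\alpha_1=(\omega p_1)(\bar y_j),\quad\alpha_2=(\ell p_0)(\bar y_j).$$

On this fiber $d\ge(1-\varepsilon)\omega(\bar y_j)e$ over $I$ by (15), and $\phi\ge1-\varepsilon$ over $X^+$ by (13). Integration over $\zeta$ gives

$$p_1(\bar y_j)\int_{O_j}d+(\ell p_0)(\bar y_j)\int_{O'_j}\phi\ge g|O_j|\big[(1-\varepsilon)^{m+1}k(\bar y_j)-o(1)\big], \tag{16}$$

where $O_j'$ is the $C\sqrt\delta$-neighborhood of $O_j$. Let $O''_j$ be the $\sqrt\delta$-neighborhood of $O_j'$. By Fubini's theorem,

$$\int_{O_j'}\phi\le|E\cap O_j''|+|O_j'|\Pr(\sigma|w|>\sqrt\delta)=|E\cap O_j''|+o(g).$$

The sets $O_j''$ are disjoint for small $\sigma$. Integrating (14) against $p_0$ and using (16), we obtain

$$\mathcal R(\pi)\ge\sum_j\Big[\int_{O_j}p_1d+\int_{E\cap O''_j}(\ell-o(1))p_0\Big]\ge g\big[(1-\varepsilon)^{m+2}(\mathcal K-\varepsilon)-o(1)\big].$$

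Letting $\varepsilon\to0$ proves the lower bound.

*Upper bound.* Assume the rank condition and consider $\pi_\varepsilon$. We first measure the marks. Over each grid cube, $\mathcal C_1$ is contained in flat pieces orthogonal to the fibers, one for each pattern point. The $s'$-neighborhood of a piece lies in the product of an $m$-dimensional ball of radius $s'$ and the grid cube enlarged by $s'$. Since $s'=o(\delta_1)$, the enlargement changes the volume by a factor $1+o(1)$. Riemann sums therefore give, for every continuous $f\ge0$ with Gaussian decay,

$$\limsup\frac1g\int_{E_1}f\le(1+\varepsilon)^m\beta\sum_j\lambda_j\int_{D_j}f. \tag{17}$$

The map $x\mapsto(h^\top x,Lx)$ is onto $\mathbb R^{m+1}$, and $\Gamma$ is a finite union of arithmetic progressions. Hence, for $t\ge2$,

$$\int_{E_t}(1+|x|^2)p_0\le C\,\frac{\eta^{m+2}\delta}{\delta_2}\Big(\frac s{\delta_2}\Big)^m=C\eta g. \tag{18}$$

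Since $|\pi_\varepsilon(x)|\le C(1+|x|)$, we always have $\sum_ta_t\le C(1+|x_0|^2+\sigma^2\sum_t|w_t|^2)$. The event that some $\sigma|w_t|$ exceeds $s'$ thus contributes at most $\sigma^{\gamma(1+\varepsilon)^2+o(1)}=o(g)$ to the regret.

Outside this event, an unmarked state is followed by a state in $E_1$. A state $x\in E_t$ with $t<N$ is followed by a state in $E_{t+1}$. To see this, note that $b^\top Lx$ is within $O(\delta_1)$ of $\delta\Gamma\cup\delta_2\Gamma$, so the next state lies in $Y$ by (9). Step 2 ensures the other two conditions. There are now three cases.

- If $x_0$ is unmarked, then $x_t\in E_t$ for all $t\ge1$. By (6), $\sum_ta_t\le a_0(x_0,\tilde\kappa(x_0))+C(1+|x_0|)\delta_2^r$, and $\delta_2^r=o(g)$.
- If $x_0\in E_1$, then $x_t\in E_{t+1}$ for $t\le N-1$. The trajectory stays within $O(\delta_2)$ of the one in (5), and the last input is optimal. Thus $\sum_ta_t\le\ell(x_0)+C(1+|x_0|)\delta_2$.
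- The remaining initial states contribute $o(g)$ by (18).

Together with (11) and (17), this gives $\limsup\mathcal R(\pi_\varepsilon)/g\le(1+\varepsilon)^m(\mathcal K+\varepsilon)$. Let $\varepsilon\to0$.

If the rank condition fails, use the same construction with $b=0$, $L=\tilde L=B^+$, $Y=\mathbb R^n$ and $\delta_2=c\delta$. The constant $c$ is taken small enough for Step 2 to be possible. The integral in (18) and $\delta_2^r$ are then $O(g)$, and so is the regret. □

### E. Trajectory-Based Objectives and Constraints

As in [1], we now allow a non-Markovian objective $J$ and constraints $H_{Z_i}(\pi):=\mathbb E_\pi Z_i(\tau)\le d_i$, where $i=1,\dots,l$. A stationary policy must then replace memory and randomization as well as the clock. We require that $f=(J,Z_1,\dots,Z_l)$ satisfy

$$|f(\tau)-f(\tau')|\le C(1+|\tau|+|\tau'|)\,|\tau-\tau'|. \tag{19}$$

This covers quadratic costs and Lipschitz functionals, such as the smallest distance from the trajectory to an obstacle.

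**Theorem 2.** *In the box case, suppose that (19) holds. For small $\sigma$ and every $\pi\in\Pi$ there is a policy $\pi'\in\Pi_{SD}$ with*

$$|\mathbb E_{\pi'}f-\mathbb E_\pi f|\le C\sigma^{1/2}\ln^{1/4}(1/\sigma).$$

*If the constraints can be met with a positive margin independent of $\sigma$, then the constrained infima of $G_J$ over $\Pi_{SD}$ and over $\Pi$ differ by $O(\sigma^{1/2}\ln^{1/4}(1/\sigma))$.*

*Proof.* In this proof put $s=\sigma\sqrt{2\ln(1/\sigma)}$ and $\delta=C_0\sqrt s$, where $C_0$ is a large constant. Call the noise *small* if $\sigma|w_t|\le s$ for all $t$. This fails with probability $\sigma^{1+o(1)}$.

*Coordinates.* Apply the Kalman decomposition and Brunovský's normal form [18]. After a linear change of the state and a substitution $u=Kx+K'v$ with $K'$ invertible, the noise-free dynamics become

$$\xi_{i,1}^+=v_i,\qquad\xi_{i,j+1}^+=\xi_{i,j}\quad(1\le j<n_i),\qquad\zeta^+=A_u\zeta,$$

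where $i=1,\dots,m$ and $n_i\ge1$. The uncontrollable block $A_u$ is invertible because $A$ is. Its spectrum is therefore disjoint from that of the nilpotent chains, and its coupling to them has been removed by solving a Sylvester equation.

In these coordinates, partition the state space into cubes of side $\delta$ centered at $\delta\iota$, $\iota\in\mathbb Z^n$. The *core* of a cube consists of its points at distance at least $\delta^2$ from its boundary.

*One plan per cube.* For $\mathbf u\in U^N$, let $\bar\tau(\iota,\mathbf u)$ be the noise-free trajectory from $\delta\iota$ with inputs $\mathbf u$. A trajectory of $\pi$ that starts in cube $\iota$ and uses the inputs $\mathbf u$ is within $O(\delta+\sigma\sum_t|w_t|)$ of it. If $p_\iota$ is the probability of that cube, then $\mathbb E_\pi f$ is within $O(\delta)$ of

$$\sum_\iota p_\iota\operatorname{conv}\{f(\bar\tau(\iota,\mathbf u)):\mathbf u\in U^N\}.$$

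The cubes with $|\delta\iota|>\ln(1/\sigma)$ contribute $o(\delta)$. To the others we apply the Shapley–Folkman lemma [19]. It states that a point in a finite sum of convex hulls in $\mathbb R^{l+1}$ has a representation in which all but $l+1$ summands lie in the original sets. Each exceptional cube contributes $O(\delta^n)$. Hence there are plans $\mathbf u(\iota)$ with

$$\sum_\iota p_\iota f(\bar\tau(\iota,\mathbf u(\iota)))=\mathbb E_\pi f+O(\delta). \tag{20}$$

Move every planned input to distance at least $C_1\delta$ from the boundary of $U$. This preserves (20). Let $\bar v_t(\iota)$ be the planned inputs in the new coordinates.

*Encoding.* The inputs are bounded and $A$ is invertible. Thus two admissible trajectories with small noise that agree at some time have initial states at bounded distance. Choose an integer $M\le C_2/\delta$ such that their cube indices differ by less than $M$ in every coordinate.

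Write $\iota_{i,j}$ for the index corresponding to $\xi_{i,j}$. For $0\le t<N$, let $j\in\{1,\dots,n_i\}$ satisfy $j\equiv-t\pmod{n_i}$, and define

$$e_{t,i}(\iota)=Mt+(\iota_{i,j}\bmod M),\qquad v_{t,i}(\iota)=\delta\Big(\Big\lfloor\frac{\bar v_{t,i}(\iota)}\delta\Big\rfloor+\frac{e_{t,i}(\iota)}{MN}\Big).$$

The digit $e_{t,i}$ records the time and the initial coordinate that is about to leave chain $i$.

We have $|v_{t,i}-\bar v_{t,i}|\le\delta$. From any point of cube $\iota$, with small noise, the inputs $Kx_t+K'v_t(\iota)$ therefore track the plan within $C\delta$, where $C$ does not depend on $C_1$. They are admissible if $C_1$ is large. For $1\le t<N$, let $E_{t,\iota}$ be the compact set of states reached in this way at time $t$ from the core.

*Decoding.* We claim that these sets are disjoint. A state in $E_{t,\iota}$ satisfies

$$\xi_{i,j}=\begin{cases}v_{t-j,i}(\iota)+O(s),&j\le t,\\ \xi_{i,j-t}(0)+O(s),&j>t,\end{cases}\qquad\zeta=A_u^t\zeta(0)+O(s),$$

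with constants independent of $C_0$. Distinct digits are separated modulo $\delta$ by at least $\delta/(MN)\ge C_0^2s/(C_2N)$. For large $C_0$, the state thus determines the digit in $\xi_{1,1}$, and hence $t$. The digits then determine $\iota_{i,j}$ modulo $M$ for all $j>n_i-t$, and by the choice of $M$ they determine these indices exactly. The remaining initial coordinates are known within $O(s)$. This determines their indices, because the cores have margin $C_0^2s$. The claim follows.

Define $\pi'(x)=Kx+K'v_t(\iota)$ on $E_{t,\iota}$. Elsewhere define $\pi'(x)=Kx+K'v_0(\iota)$, where $\iota$ is the cube containing $x$. This policy takes values in $U$. It tracks the plan within $O(\delta)$ whenever the noise is small and $x_0$ lies in a core but in none of the $E_{t,\iota}$.

The set $E_{t,\iota}$ has volume $O(\delta^{n-m}s^m)=O(\delta^{n+1})$ and lies at bounded distance from $A^t\delta\iota$. Summing over $\iota$ shows that the union of these sets has measure $O(\delta)$ for the weight $(1+|x|^2)p_0$. The same holds for the complement of the cores, and large noise contributes $o(\delta)$. Now (19) and (20) give the first assertion.

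For the second, mix any feasible policy with one that has a fixed margin, giving the latter weight $C\delta$. The values of $G_J$ are bounded, so this costs $O(\delta)$. For large $C$, the mixture has enough slack for the first assertion to yield a feasible policy in $\Pi_{SD}$. □

## V. Examples

We work out two examples. The first is the regulator of [1]. The second shows that the exponent in Theorem 2 is optimal for every system.

### A. Constrained Linear Quadratic Regulator

For a single input, under the rank condition, Theorem 1 reads

$$\lim\frac{\Delta_S(\sigma)}{(\sigma^2\ln(1/\sigma))^{1/4}}=\frac2{\sqrt{|B|}}\int\sqrt{|\mu|\,\ell\,p_0\,p_1}\qquad\text{(box case)}, \tag{21}$$

$$\lim\frac{\Delta_S(\sigma)}{(\sigma^2\ln(1/\sigma))^{1/3}}=\Big(\frac{3\Lambda}{|B|^2}\Big)^{1/3}\int p_1^{1/3}(\ell p_0)^{2/3}\qquad\text{(free case)}. \tag{22}$$

The data in [1] are

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad R=0.3,\quad U=[-0.2,0.2],$$

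and they satisfy the rank condition. The experiment there uses one initial state and no noise. We use the same data in the model (1).

**Proposition 1.** *For these data, every $N\ge2$ and every $p_0$, the limit (21) is positive. With the input constraint removed, the limit (22) is positive.*

*Proof.* By Lemma 1, some optimal noise-free trajectory ends at $x_N=(0,v)^\top$. Take $v$ large. Since $Qx_N=0$, the last input is $0$, an interior point of $U$. The derivative of $a_{N-2}(x_{N-1},\cdot)$ at $0$ is $B^\top\nabla V_{N-1}(x_N)$. It equals $4(v-0.2)$ in the box case and $12v/13$ in the free case. In both cases the last term of $\ell(x_1)$ is therefore positive. This settles the free case.

In the box case, the first coordinate of $x_t$ is $-(N-t)v+O(1)$ as $v\to\infty$. Since $A^{t-1}B=(t,1)^\top$,

$$\mu(x_1)=2Ru_0+2\sum_{t=1}^N(A^{t-1}B)^\top Qx_t=-2v\sum_{t=1}^Nt(N-t)+O(1)\ne0.$$

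By continuity, $|\mu|\ell>0$ on an open set. □

The input bound thus raises the loss from order $\sigma^{2/3}\ln^{1/3}(1/\sigma)$ to order $\sigma^{1/2}\ln^{1/4}(1/\sigma)$. The latter matches Theorem 2, including the logarithm. No objective satisfying (19), however much it depends on the past, gives this system a loss of larger order than its own quadratic cost does.

### B. A Recall Task

For a general system in the box case, choose a Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on some ball and is supported in $\{x:-B^+Ax\in U\}$. The objective

$$J(\tau)=\chi(x_0)\big(|B^+x_1|+|u_1-u_0|\big)$$

satisfies (19). It asks the controller to erase part of the state and then repeat the input that erased it.

**Proposition 2.** *For this objective, $\inf_\Pi G_J=O(\sigma)$ and $\inf_{\Pi_S}G_J\ge c\sqrt\sigma$ for small $\sigma$.*

*Proof.* Put $\xi=B^+Ax_0$, so that $B^+x_1=\xi+u_0+\sigma B^+w_0$. Choosing $u_0=u_1=-\xi$ on the support of $\chi$ costs $O(\sigma)$.

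Let $\pi\in\Pi_S$, and put $\varepsilon=C(G_J(\pi)+\sigma)$ with $C$ large. By Markov's inequality, the event

$$|B^+x_1|\le\varepsilon,\qquad|\xi+u_1|\le\varepsilon$$

has probability at least $c$.

Given $x_1^\perp=(Ax_0)^\perp+\sigma w_0^\perp$, the vector $\xi$ has a density bounded by $C$. The noise $B^+w_0$ is independent of $(x_0,u_0,x_1^\perp)$. Hence the pair $(\xi,B^+x_1)$ has a conditional density bounded by $C\sigma^{-m}$. The input $u_1$ depends only on $x_1$ and on independent randomness. Integrating first over $\xi$ and then over $B^+x_1$ bounds the probability of the event by $C\sigma^{-m}\varepsilon^{2m}$. Thus $\varepsilon\ge c\sqrt\sigma$. □

## VI. Conclusions and Discussions

We determined the small-noise loss of the best stationary policy in the finite-horizon LQR, with and without input constraints. Under a rank condition, its leading term is set by a single task, which is to distinguish the first step from the second. Keeping time afterwards is asymptotically free, and randomization does not help to leading order. With bounded inputs, general trajectory-based objectives and constraints cost at most the square root of the noise level, up to a logarithm.

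The results have several limitations. When the range of $B$ is $A$-invariant, the upper and lower constants are not matched. When $\mathcal K=0$ in the box case, the true order may be smaller than $g$ and is not determined here. For $m\ge2$ we do not know whether the logarithm in Theorem 2 is needed. The model also assumes linear dynamics and exact state observation, so it does not cover the navigation experiment of [1].

The policies that attain our bounds vary on very fine scales, and we do not suggest that a policy search method would find them. For learning, the lower bound is the relevant part. It applies to every time-invariant memoryless network under every training method, and supplying the time as an input removes this obstruction.

## References

[1] M. Wen and U. Topcu, "Constrained cross-entropy method for safe reinforcement learning," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2020.3015931.

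[2] F. Pardo, A. Tavakoli, V. Levdik, and P. Kormushev, "Time limits in reinforcement learning," in *Proc. ICML*, 2018.

[3] M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender, "Complexity of finite-horizon Markov decision process problems," *J. ACM*, vol. 47, no. 4, 2000.

[4] J. Gan and D. Mandal, "Subprocess-constrained Markov decision processes," arXiv:2611.21471, 2026.

[5] E. A. Feinberg and A. Piunovskiy, "Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria," *SIAM J. Control Optim.*, vol. 57, no. 1, 2019.

[6] D. L. Kleinman, T. Fortmann, and M. Athans, "On the design of linear systems with piecewise-constant feedback gains," *IEEE Trans. Autom. Control*, vol. 13, no. 4, 1968.

[7] A. Lamperski and N. J. Cowan, "Optimal control with noisy time," arXiv:1401.0202, 2014.

[8] J.-M. Bismut, "An example of interaction between information and control: The transparency of a game," *IEEE Trans. Autom. Control*, vol. 18, no. 5, 1973.

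[9] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, no. 2, 1974.

[10] L. Peshkin, N. Meuleau, and L. P. Kaelbling, "Learning policies with external memory," in *Proc. ICML*, 1999.

[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[12] S. K. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*. Springer, 1999.

[13] G. M. Lipsa and N. C. Martins, "Optimal memoryless control in Gaussian noise: A simple counterexample," *Automatica*, vol. 47, no. 3, 2011.

[14] P. Grover, S. Y. Park, and A. Sahai, "The finite-dimensional Witsenhausen counterexample," arXiv:1003.0514, 2010.

[15] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, vol. 28, no. 2, 1982.

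[16] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[17] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, 2002.

[18] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, no. 3, 1970.

[19] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, no. 1, 1969.
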